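\documentclass[11pt]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont,bm}
\usepackage{enumitem}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red,urlcolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W_2}
\newcommand{\Pt}{\mathscr P_2(\mathbb R^d)}
\newcommand{\Occ}{\mathcal E}
\newcommand{\Adm}{\mathcal A_{\mathrm{adm}}}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fc}{\mathfrak c}
\newcommand{\sL}{\mathtt L}
\newcommand{\sE}{\mathtt E}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{boxeddefinition}
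 {\begin{tcolorbox}[enhanced,breakable,colback=black!3,colframe=black!35,boxrule=0.35pt]\begin{definition}}
 {\end{definition}\end{tcolorbox}}

\begin{document}

\title[Distributional and Temporal Interactions: A Short Proof]
{Distributional and Temporal Interactions in Dissipative McKean--Vlasov Games and Control: A Short Proof by Restarting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kouhkouh has shown that, over feedbacks which make the dynamics dissipative and the running cost Lipschitz, an ergodic McKean--Vlasov game or control problem keeps its costs, optimal feedbacks and equilibria when the law of the state is replaced by its occupation measure. We give a short proof under the same assumptions. Restarting the McKean--Vlasov equation from its initial point on consecutive time intervals couples one trajectory with an independent sample, and a linear differential inequality carries the resulting estimate over to the self-interacting equation. Only the well-posedness of the equations and textbook facts are quoted. For classes of feedbacks with common structural constants, the same estimates give the finite-horizon theorems, with all the original rates and one hypothesis fewer.
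\end{abstract}

\maketitle

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A dissipative system forgets where it started. Its positions at widely spaced times are therefore almost determined by disjoint pieces of the noise, and they resemble the positions of independent agents. This explains why the past of one agent can stand in for a population. The purpose of this paper is to use that explanation directly as a proof.

The result in question is due to H. Kouhkouh \cite{K}. He considers an ergodic McKean--Vlasov fixed-point game together with the \emph{One-Player Game}, in which the occupation measure of the state takes the place of its law. His main theorem \cite[Theorem 4.5]{K} says that every admissible feedback has the same cost in both games. Admissibility means, roughly, that the closed-loop coefficients are dissipative and the closed-loop cost is Lipschitz. He also proves a version for Mean-Field Control, when the cost is Lipschitz in the measure, and quantitative finite-horizon versions \cite[Theorems 5.5, 6.8 and 6.11]{K}.

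The work behind these theorems is the approximation result of K. Du, Y. Jiang and J. Li \cite{DJL}. It is quoted in \cite{K} for the ergodic statements and reproved with uniform constants for the finite-horizon ones. Its proof introduces a frozen Markov diffusion, mollifies the occupation measure, applies the density coupling of \cite{HK}, estimates tails and covariances, and ends with a supersolution for an integro-differential inequality. Regularization is also used in \cite{ABCK,CP2,SWWZ}, and dyadic partitions in \cite{PP,SWWZ}. For globally Lipschitz coefficients, J.-F. Chassagneux and G. Pag\`es \cite{CP1} obtain convergence without a rate from the ergodicity of the stationary solution and a uniform integrability argument.

Our proof has two steps. First, we restart the McKean--Vlasov equation from its initial point on $n$ consecutive intervals of equal length, keeping the same noise. The endpoints are exactly independent and identically distributed, and they lie exponentially close to the original trajectory. Hence the occupation measure is close to the law. Second, we compare the self-interacting process directly with the McKean--Vlasov process. The time integral of the error satisfies a first-order linear inequality, which we integrate. No frozen diffusion, mollifier, covariance bound, ergodic theorem or moment bound for the self-interacting process is needed.

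This proves the two ergodic theorems under the assumptions of \cite{K}. Since both steps are quantitative, one moment bound then yields the two finite-horizon theorems, for every class of admissible feedbacks with common structural constants. The hypothesis $\fc>K$ of \cite[Section 6]{K} is not required, and the threshold $\rho/((d+2)(\rho+2))$ in the rate is raised to $2\rho/((d+4)(\rho+2))$. As in \cite{K}, the well-posedness of the two equations is taken from \cite{DJL}. Every long-time estimate needed for these theorems is proved below.

The individual devices are known. The contraction in Lemma \ref{lem:contraction} is that of F.-Y. Wang \cite[Theorem 3.1]{Wang}. Discarding the remote noise is standard for iterated random functions \cite{DF,WS}, and averaging over interlaced independent subsamples goes back to Hoeffding \cite[Section 5]{Hoeffding}. Lemma \ref{lem:iid} is the one-scale case of the usual partition argument \cite{BL,Dudley}. The synchronous coupling of occupation measures and the exponent $1-\fb/\fa$ come from \cite{DJL}. Proposition \ref{prop:comparison} is a variant of the Gr\"onwall arguments of \cite{ABCK,CP1,DJL}, and \cite{ABCK} already compares the two dynamics directly, in discrete time. The simplification comes mainly from Lemma \ref{lem:restart}, which takes the place of the analysis of the frozen diffusion.

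\textbf{Section \ref{sec:dynamics}} contains the two steps, and \textbf{Section \ref{sec:feedbacks}} recalls the feedback classes. The ergodic theorems are deduced in \textbf{Section \ref{sec:games}} for games and in \textbf{Section \ref{sec:control}} for control. \textbf{Section \ref{sec:finite}} deals with rates and finite horizons.

\section{Law-Dependent and Self-Interacting Dynamics}\label{sec:dynamics}

Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions, with $\mathfrak F_0$ rich enough to carry any initial law. We write $\|\cdot\|_2$ for the norm of $L^2(\mathbb P)$ and $\|\cdot\|$ for the Frobenius norm. Set $\mathcal L_t[X]:=\mathrm{Law}(X_t)$ and $\Occ_t[X]:=\frac1t\int_0^t\delta_{X_s}\,\dd s$, with $\Occ_0[X]:=\delta_{X_0}$. The two equations are
\begin{align}
 \dd X_t&=b(X_t,\mathcal L_t[X])\,\dd t+\sigma(X_t,\mathcal L_t[X])\,\dd W_t,\label{eq:X}\\
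 \dd Y_t&=b(Y_t,\Occ_t[Y])\,\dd t+\sigma(Y_t,\Occ_t[Y])\,\dd W_t.\label{eq:Y}
\end{align}

\noindent\textbf{Assumptions (A).} The maps $b,\sigma$ on $\R^d\times\Pt$ are continuous and send bounded sets to bounded sets. For some $\fa>\fb\geq0$, $\fc,\rho>0$ and $K\geq0$, and for all $x,y,\mu,\nu$,
\begin{gather}
 2\langle b(x,\mu),x\rangle+(1+\rho)\|\sigma(x,\mu)\|^2\leq-\fc|x|^2+K\big[1+\rho+\mu(|\cdot|^2)\big],\label{eq:coercive}\\
 2\langle b(x,\mu)-b(y,\nu),x-y\rangle+\|\sigma(x,\mu)-\sigma(y,\nu)\|^2\leq-\fa|x-y|^2+\fb\W(\mu,\nu)^2.\label{eq:dissipative}
\end{gather}

These assumptions are in force throughout the section. They make both equations well posed \cite[Section 7 of the arXiv version]{DJL}, in the following sense. For every square-integrable initial value, \eqref{eq:X} has a unique strong solution. It has continuous paths and locally bounded second moments, and its law depends only on the initial law. This defines a semigroup $P_t^*$ on $\Pt$. Equation \eqref{eq:Y} has a continuous adapted solution from every deterministic point. From now on, $X$ and $Y$ start from the same $z\in\R^d$, and
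\[
 m_t:=\mathcal L_t[X],\qquad \lambda:=(\fa-\fb)/2.
\]

We use the following standard facts \cite[Theorems 4.8 and 6.18]{Villani}. The space $(\Pt,\W)$ is complete, and finitely supported measures are dense in it. The squared distance is convex: for a measurable family $(\nu_u)$ and a probability measure $Q$,
\begin{equation}\label{eq:convex}
 \W\Big(\nu,\int\nu_u\,Q(\dd u)\Big)^2\leq\int\W(\nu,\nu_u)^2\,Q(\dd u).
\end{equation}
Also, matching points with the same index gives
\begin{equation}\label{eq:match}
\begin{gathered}
 \W\Big(\frac1n\sum_{k=1}^n\delta_{x_k},\frac1n\sum_{k=1}^n\delta_{y_k}\Big)^2\leq\frac1n\sum_{k=1}^n|x_k-y_k|^2,\\
 \W(\Occ_t[X],\Occ_t[Y])^2\leq\frac1t\int_0^t|X_s-Y_s|^2\,\dd s.
\end{gathered}
\end{equation}

\subsection{Two classical estimates}

\begin{lemma}[Contraction]\label{lem:contraction}
Any two solutions $U,V$ of \eqref{eq:X} on $[s,\infty)$ driven by $W$ satisfy
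\begin{equation}\label{eq:contraction}
 \|U_t-V_t\|_2\leq e^{-\lambda(t-s)}\|U_s-V_s\|_2,\qquad t\geq s.
\end{equation}
There is a unique invariant measure $\bar\mu\in\Pt$ and, with $D:=\W(\delta_z,\bar\mu)$,
\begin{equation}\label{eq:D}
 \W(m_t,\bar\mu)\leq De^{-\lambda t},\qquad \|X_t-z\|_2\leq2D,\qquad t\geq0.
\end{equation}
\end{lemma}

\begin{proof}
By It\^o's formula and \eqref{eq:dissipative}, the drift of $e^{2\lambda t}|U_t-V_t|^2$ is at most
\[
 \fb e^{2\lambda t}\big(\W(\mathcal L_t[U],\mathcal L_t[V])^2-|U_t-V_t|^2\big).
\]
This bound is integrable over bounded time intervals and has nonpositive mean, so localization and Fatou's lemma give \eqref{eq:contraction}. Coupling the initial values optimally shows that $P_t^*$ is $e^{-\lambda t}$-Lipschitz. Hence $P_1^*$ has a unique fixed point $\bar\mu$. Each $P_t^*\bar\mu$ is also a fixed point, so it equals $\bar\mu$. Now \eqref{eq:D} follows, because $\|X_t-z\|_2=\W(m_t,\delta_z)$.
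\end{proof}

For $\nu\in\Pt$ and independent $\xi_1,\dots,\xi_n$ with law $\nu$, define the sampling error
\[
 \omega_n(\nu):=\Big\|\W\Big(\frac1n\sum_{k=1}^n\delta_{\xi_k},\nu\Big)\Big\|_2.
\]

\begin{lemma}[Independent samples]\label{lem:iid}
Let $\nu,\nu'\in\Pt$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
 \item $\omega_n(\nu)\leq\omega_n(\nu')+2\W(\nu,\nu')$.
 \item If $\nu'$ is carried by $N$ points of the ball $\{|x|\leq R\}$, then $\omega_n(\nu')^2\leq2R^2\sqrt{N/n}$.
\end{enumerate}
In particular, $\omega_n(\nu)\to0$ as $n\to\infty$.
\end{lemma}

\begin{proof}
For (i), draw $n$ independent pairs from an optimal coupling and use \eqref{eq:match}. For (ii), let $p_j$ and $\hat p_j$ be the true and empirical masses of the $N$ points. Leaving the common mass in place, we move a mass $\frac12\sum_j|\hat p_j-p_j|$ over distances at most $2R$. Moreover, $\sum_j\E|\hat p_j-p_j|\leq\sum_j\sqrt{p_j/n}\leq\sqrt{N/n}$. The last assertion follows by density.
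\end{proof}

\subsection{Restarting the law-dependent dynamics}

The first step concerns $X$ alone. Put
\[
 \phi(t):=\E\big[\W(m_t,\Occ_t[X])^2\big].
\]

\begin{lemma}[Restart estimate]\label{lem:restart}
For every $t>0$ and every integer $n\geq1$,
\begin{equation}\label{eq:restart}
 \sqrt{\phi(t)}\leq\omega_n(\bar\mu)+4Dn^{-1/2}+6De^{-\lambda t/n}.
\end{equation}
In particular, $\phi$ is bounded and $\phi(t)\to0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $\tau:=t/n$. Then
\[
 \Occ_t[X]=\frac1\tau\int_0^\tau\nu_u\,\dd u,\qquad\text{where}\quad\nu_u:=\frac1n\sum_{k=0}^{n-1}\delta_{X_{u+k\tau}}.
\]
By \eqref{eq:convex}, it suffices to bound $\|\W(\nu_u,m_t)\|_2$ for each fixed $u$. Write $t_k:=u+k\tau$.

For $1\leq k\leq n$, solve \eqref{eq:X} afresh from the point $z$ at time $t_{k-1}$, with the same $W$ and with the law of the new solution in the coefficients. Let $\zeta_k$ be its value at time $t_k$. Each $\zeta_k$ is a function of the increments of $W$ on $[t_{k-1},t_k]$. Thus $\zeta_1,\dots,\zeta_n$ are independent, with common law $m_\tau$. By Lemma \ref{lem:contraction},
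\[
 \|X_{t_k}-\zeta_k\|_2\leq e^{-\lambda\tau}\|X_{t_{k-1}}-z\|_2\leq2De^{-\lambda\tau},\qquad\|X_{t_0}-\zeta_n\|_2\leq4D.
\]
Match $X_{t_k}$ with $\zeta_k$ for $1\leq k<n$, and $X_{t_0}$ with $\zeta_n$. For $\hat\nu:=\frac1n\sum_{k=1}^n\delta_{\zeta_k}$, we obtain from \eqref{eq:match}, Lemma \ref{lem:iid}(i) and \eqref{eq:D} that
\begin{align*}
 \|\W(\nu_u,\hat\nu)\|_2&\leq2De^{-\lambda\tau}+4Dn^{-1/2},\\
 \|\W(\hat\nu,m_\tau)\|_2=\omega_n(m_\tau)&\leq\omega_n(\bar\mu)+2De^{-\lambda\tau},\\
 \W(m_\tau,m_t)&\leq2De^{-\lambda\tau}.
\end{align*}
Adding the three lines gives \eqref{eq:restart}. For boundedness take $n=1$. For the limit, let $t\to\infty$ and then $n\to\infty$.
\end{proof}

\subsection{Comparison with the self-interacting dynamics}

The second step bounds the distance between the two systems in terms of $\phi$. Put
\[
 h(t):=\E|X_t-Y_t|^2,\qquad g(t):=\E\big[\W(m_t,\Occ_t[Y])^2\big],\qquad\Delta(T):=\frac1T\int_0^T(h+g)\,\dd t.
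\]

\begin{proposition}\label{prop:comparison}
For every $q\in(\fb/\fa,1)$ and $T>0$,
\begin{equation}\label{eq:comparison}
 \Delta(T)\leq\frac{2\fa q}{\fa q-\fb}\int_0^1u^{-q}\phi(Tu)\,\dd u,\qquad g(T)\leq2\Delta(T)+2\phi(T).
\end{equation}
In particular, $\Delta(T)$, $g(T)$ and $\E[\W(\Occ_T[Y],\bar\mu)^2]$ tend to $0$ as $T\to\infty$.
\end{proposition}

\begin{proof}
Let $S$ be the first time at which $|X|+|Y|\geq R$. Define $h_R,g_R$ like $h,g$, with the factor $\mathbf 1_{\{t<S\}}$ inside the expectations. These functions are bounded. Let $H(t),G(t)$ be their integrals over $[0,t]$. Since $X_0=Y_0$, It\^o's formula and \eqref{eq:dissipative} give
\[
 0\leq\E|X_{t\wedge S}-Y_{t\wedge S}|^2\leq-\fa H(t)+\fb G(t).
\]
Thus $H\leq\theta qG$, where $\theta:=\fb/(\fa q)\in[0,1)$. The triangle inequality through $\Occ_t[X]$, together with \eqref{eq:match}, gives
\begin{equation}\label{eq:triangle}
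 \sqrt{g_R(t)}\leq\sqrt{H(t)/t}+\sqrt{\phi(t)}.
\end{equation}
By Cauchy--Schwarz with the weights $\theta$ and $1-\theta$, it follows that, almost everywhere,
\[
 G'(t)\leq\frac qtG(t)+\frac{\phi(t)}{1-\theta},\qquad\text{that is,}\qquad\big(t^{-q}G(t)\big)'\leq\frac{t^{-q}\phi(t)}{1-\theta}.
\]
As $G$ is Lipschitz and $q<1$, we have $t^{-q}G(t)\to0$ when $t\downarrow0$. Integration yields
\[
 \frac{G(T)}T\leq\frac1{1-\theta}\int_0^1u^{-q}\phi(Tu)\,\dd u.
\]
Use $H\leq G$ and let $R\to\infty$, here and in \eqref{eq:triangle}. Monotone convergence gives \eqref{eq:comparison}. The limits follow from Lemma \ref{lem:restart}, dominated convergence and \eqref{eq:D}.
\end{proof}

\begin{corollary}\label{cor:cost}
Let $F_t(x,\eta)$ be a real Borel function of $(t,x,\eta)$ such that
\[
 |F_t(x,\eta)-F_t(y,\nu)|\leq L\big(|x-y|+\W(\eta,\nu)\big).
\]
Then
\begin{equation}\label{eq:cost}
 \frac1T\,\E\int_0^T\big|F_t(X_t,m_t)-F_t(Y_t,\Occ_t[Y])\big|\,\dd t\leq L\sqrt{2\Delta(T)}.
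\end{equation}
If $F$ does not depend on $t$, then
\[
 \lim_{T\to\infty}\frac1T\,\E\int_0^TF(X_t,m_t)\,\dd t=\lim_{T\to\infty}\frac1T\,\E\int_0^TF(Y_t,\Occ_t[Y])\,\dd t=\int_{\R^d}F(x,\bar\mu)\,\bar\mu(\dd x).
\]
\end{corollary}

\begin{proof}
Inequality \eqref{eq:cost} is Cauchy--Schwarz. An optimal coupling of $m_t$ and $\bar\mu$ gives
\[
 \Big|\E F(X_t,m_t)-\int_{\R^d}F(x,\bar\mu)\,\bar\mu(\dd x)\Big|\leq2LDe^{-\lambda t}.
\]
This identifies the first limit. The second follows from \eqref{eq:cost}, since $\Delta(T)\to0$.
\end{proof}

\section{Admissible Feedbacks}\label{sec:feedbacks}

We now recall the controlled setting of \cite{K}. The coefficients $b,\sigma$ and the real-valued running cost $f$ are defined on $\R^d\times\Pt\times\mathds A$, where $\mathds A$ is a nonempty compact subset of a Euclidean space. For a feedback $\alpha$, put $b^\alpha(x,\eta):=b(x,\eta,\alpha(x,\eta))$, and define $\sigma^\alpha$ in the same way.

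\begin{definition}[{\cite[Definition 3.1]{K}}]\label{def:admissible}
The class $\Adm$ consists of the Borel maps $\alpha:\R^d\times\Pt\to\mathds A$ with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
 \item Assumptions \textnormal{(A)} hold for $(b^\alpha,\sigma^\alpha)$.
 \item The map $\sigma^\alpha$ is Lipschitz, and $|b^\alpha(0,\eta)|^2/(1+\eta(|\cdot|^2))$ is bounded in $\eta$.
 \item For some $C_\alpha$ and all $x,y,\mu,\eta,\nu$,
 \[
  |f(x,\mu,\alpha(x,\eta))-f(y,\mu,\alpha(y,\nu))|\leq C_\alpha\big(|x-y|+\W(\eta,\nu)\big).
 \]
\end{enumerate}
\end{definition}

All constants may depend on $\alpha$. Property (ii) is listed to match \cite{K} and is never used below. For $\alpha\in\Adm$, let $X^\alpha$, $Y^\alpha$ and $\mu^\alpha$ be the objects $X$, $Y$ and $\bar\mu$ of Section \ref{sec:dynamics} for the coefficients $(b^\alpha,\sigma^\alpha)$. To treat the two formulations $\star\in\{\sL,\sE\}$ together, we write
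\[
 (U_t^{\sL},\eta_t^{\sL}):=(X_t^\alpha,\mathcal L_t[X^\alpha]),\qquad(U_t^{\sE},\eta_t^{\sE}):=(Y_t^\alpha,\Occ_t[Y^\alpha]),\qquad\alpha_t^\star:=\alpha(U_t^\star,\eta_t^\star).
\]
Two further conditions from \cite{K} will be assumed only where stated.

\smallskip
\noindent\textbf{Assumption (B).} For some $C_f$, we have $|f(x,\mu,a)-f(y,\mu,a')|\leq C_f(|x-y|+|a-a'|)$ for all values of the arguments.

\smallskip
\noindent\textbf{Assumption (B$'$).} Besides (B), we have $|f(x,\mu,a)-f(x,\nu,a)|\leq\widetilde C_f\W(\mu,\nu)$ for some $\widetilde C_f$ and all values of the arguments.

\section{Ergodic Fixed-Point Games}\label{sec:games}

In the games, the measure in the running cost is prescribed while the player optimizes.

\begin{boxeddefinition}[The two ergodic games]
For $\star\in\{\sL,\sE\}$, $\mu\in\Pt$ and $\alpha\in\Adm$, let
\[
 \mathcal J_z^\star(\alpha,\mu):=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf(U_t^\star,\mu,\alpha_t^\star)\,\dd t.
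\]
Let $v^\star(z,\mu)$ be its infimum over $\Adm$, let $\mathcal O^\star(\mu)$ be the possibly empty set of minimizers, and let $\Phi^\star(\mu):=\{\mu^\alpha:\alpha\in\mathcal O^\star(\mu)\}$. A pair $(\mu,\alpha)$ is an equilibrium if $\alpha\in\mathcal O^\star(\mu)$ and $\mu=\mu^\alpha$. The case $\star=\sL$ is the McKean--Vlasov fixed-point game, and $\star=\sE$ is the One-Player Game.
\end{boxeddefinition}

By Proposition \ref{prop:comparison}, the condition $\mu=\mu^\alpha$ is equivalent to $\E[\W(\Occ_t[Y^\alpha],\mu)^2]\to0$, so it can be read from the self-interacting process alone. The next statement is the main theorem of \cite{K}, together with Lemma 4.3 and Corollary 4.7 there.

\begin{theorem}\label{thm:game}
For all $\alpha\in\Adm$, $\mu\in\Pt$ and $z\in\R^d$, both upper limits are limits, and
\begin{equation}\label{eq:game}
 \mathcal J_z^{\sL}(\alpha,\mu)=\mathcal J_z^{\sE}(\alpha,\mu)=\int_{\R^d}f\big(x,\mu,\alpha(x,\mu^\alpha)\big)\,\mu^\alpha(\dd x).
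\end{equation}
Hence $v^{\sL}=v^{\sE}$, $\mathcal O^{\sL}=\mathcal O^{\sE}$ and $\Phi^{\sL}=\Phi^{\sE}$, and none of these depends on $z$. The games have the same equilibria and, when the value is finite, the same $\varepsilon$-optimal feedbacks.
\end{theorem}

\begin{proof}
The function $F(x,\eta):=f(x,\mu,\alpha(x,\eta))$ is Lipschitz by Definition \ref{def:admissible}(iii). Corollary \ref{cor:cost} gives \eqref{eq:game}. Both games therefore minimize the same function over the same set, under the same consistency condition.
\end{proof}

\section{Ergodic Optimal Control}\label{sec:control}

In the control problems, the running cost is evaluated at the measure produced by the dynamics.

\begin{boxeddefinition}[The two ergodic control problems]
Mean-Field Control \textnormal{($\star=\sL$)} and Path-Dependent Control \textnormal{($\star=\sE$)} consist in minimizing, over $\alpha\in\Adm$,
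\[
 \mathcal J_{\mathrm C,z}^\star(\alpha):=\limsup_{T\to\infty}\frac1T\,\E\int_0^Tf(U_t^\star,\eta_t^\star,\alpha_t^\star)\,\dd t.
\]
\end{boxeddefinition}

\begin{theorem}\label{thm:control}
Assume \textnormal{(B$'$)}. For all $\alpha\in\Adm$ and $z\in\R^d$, both upper limits are limits, and
\[
 \mathcal J_{\mathrm C,z}^{\sL}(\alpha)=\mathcal J_{\mathrm C,z}^{\sE}(\alpha)=\int_{\R^d}f\big(x,\mu^\alpha,\alpha(x,\mu^\alpha)\big)\,\mu^\alpha(\dd x).
\]
Hence the two problems have the same value, the same optimal feedbacks and, when the value is finite, the same $\varepsilon$-optimal feedbacks.
\end{theorem}

\begin{proof}
Apply Corollary \ref{cor:cost} to $F(x,\eta):=f(x,\eta,\alpha(x,\eta))$, with $L=C_\alpha+\widetilde C_f$.
\end{proof}

\section{Finite-Horizon Comparisons for Games and Control}\label{sec:finite}

On a finite horizon the minimizers vary with $T$, so we need a bound on $\Delta(T)$ that is uniform in the feedback. By \eqref{eq:restart} and \eqref{eq:comparison}, it is enough to bound $D$ and $\omega_n(\bar\mu)$.

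\subsection{Uniform rates for the dynamics}

We return to the setting of Section \ref{sec:dynamics} and fix
\begin{equation}\label{eq:exponent}
 0<\bar\varepsilon<\Big(1-\frac\fb\fa\Big)\wedge\beta,\qquad\beta:=\frac{2\rho}{(d+4)(\rho+2)}.
\end{equation}
Since $2/(d+4)>1/(d+2)$, this includes every exponent allowed in \cite{K}. In this subsection, $C$ denotes constants that depend only on $d,z,\fa,\fb,\fc,\rho,K,\bar\varepsilon$.

\begin{proposition}\label{prop:rate}
Under Assumptions \textnormal{(A)} and \eqref{eq:exponent}, we have $\Delta(t)+g(t)+h(t)\leq Ct^{-\bar\varepsilon}$ for all $t>0$.
\end{proposition}

\begin{proof}
\noindent\textit{\textbf{Step 1} (Moments).}
It\^o's formula and \eqref{eq:coercive} give
\[
 \E|X_t|^2\leq|z|^2+K\int_0^t\big(1+\rho+\E|X_s|^2\big)\,\dd s,
\]
so $\|X_1-z\|_2\leq C$ by Gr\"onwall's lemma. By \eqref{eq:D}, $D\leq\|X_1-z\|_2+e^{-\lambda}D$. Hence $D\leq C$ and $\sup_t\E|X_t|^2\leq C$.

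Let $p:=2+\rho$. By \eqref{eq:coercive} again, the drift of $|X_t|^p$ is at most
\[
 \frac p2|X_t|^\rho\big(-\fc|X_t|^2+C\big)\leq-\fc|X_t|^p+C.
\]
Localizing $e^{\fc t}|X_t|^p$ and using Fatou's lemma, we get $\E|X_t|^p\leq|z|^p+C/\fc$. Since $m_t\to\bar\mu$ weakly, $\bar\mu(|\cdot|^p)\leq C$.

\smallskip
\noindent\textit{\textbf{Step 2} (Sampling error).}
Let $R\geq1$ and $r:=R^{-\rho/2}$. Send each $x$ with $|x|>R$ to $0$. For every other $x$, round each coordinate towards $0$ to a multiple of $r$. The image $\nu'$ of $\bar\mu$ is carried by at most $(3R/r)^d=3^dR^{dp/2}$ points of the ball of radius $R$, and
\[
 \W(\bar\mu,\nu')^2\leq dr^2+R^{-\rho}\bar\mu(|\cdot|^p)\leq CR^{-\rho}.
\]
Lemma \ref{lem:iid}, with $R=n^{\beta/\rho}$, now gives
\[
 \omega_n(\bar\mu)^2\leq C\big(R^{-\rho}+R^{2+dp/4}n^{-1/2}\big)=2Cn^{-\beta}.
\]

\smallskip
\noindent\textit{\textbf{Step 3} (Conclusion).}
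For $t\geq1$, take $n=\lceil t^{\bar\varepsilon/\beta}\rceil$ in \eqref{eq:restart}. Since $\bar\varepsilon<\beta<1$,
\[
 \phi(t)\leq C\Big(t^{-\bar\varepsilon}+\exp\big(-\lambda t^{1-\bar\varepsilon/\beta}\big)\Big)\leq Ct^{-\bar\varepsilon}.
\]
For $t<1$, the final bound follows by taking $n=1$. Choosing $q\in(\fb/\fa,1-\bar\varepsilon)$ in \eqref{eq:comparison} proves the claim for $\Delta$ and $g$. Finally, It\^o's formula for $e^{\fa t}|X_t-Y_t|^2$ gives $h(t)\leq\fb\int_0^te^{-\fa(t-s)}g(s)\,\dd s$. Splitting the integral at $t/2$ bounds it by $Ct^{-\bar\varepsilon}$.
\end{proof}

\begin{remark}
Any better estimate for independent samples can replace Step 2. By \cite[Theorem 1]{FG}, for each $0<\beta'<\min\{1/2,\,2/d,\,\rho/(\rho+2)\}$ one has $\omega_n(\bar\mu)^2\leq C'n^{-\beta'}$, where $C'$ depends only on $d,\rho,\beta'$ and a bound for $\bar\mu(|\cdot|^{2+\rho})$. With this citation, $\beta$ may be replaced by that minimum in \eqref{eq:exponent}, and so in all results of this section.
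\end{remark}

\subsection{Costs, values and approximate equilibria for games}

Call a nonempty class $\mathcal A\subseteq\Adm$ \emph{uniform} if $\fa,\fb,\fc,\rho,K$ and $C_\alpha$ can be chosen independently of $\alpha\in\mathcal A$. Condition \eqref{eq:exponent} then refers to these common constants.

This covers the class $\mathcal A_\gamma^\vartheta$ of \cite[Section 6]{K}, which consists of the feedbacks satisfying $|\alpha(x,\eta)-\alpha(y,\nu)|\leq\gamma|x-y|+\vartheta\W(\eta,\nu)$. Indeed, the standing assumptions there include properties (i) and (ii) of Definition \ref{def:admissible} with common constants. They also include (B), which gives (iii) with $C_\alpha=C_f\max\{1+\gamma,\vartheta\}$.

Suppose that $f$ is Borel, and fix $a_0\in\mathds A$. Let $\mathfrak M_T$ be the set of flows $\bm\mu\in C([0,T];\Pt)$ with $\int_0^T|f(0,\mu_t,a_0)|\,\dd t<\infty$. Define
\begin{gather*}
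 J_T^\star(\alpha,\bm\mu):=\E\int_0^Tf(U_t^\star,\mu_t,\alpha_t^\star)\,\dd t,\qquad v_T^\star(\bm\mu):=\inf_{\alpha\in\mathcal A}J_T^\star(\alpha,\bm\mu),\\
 \Psi_T^\star(\alpha):=\big(\E[\eta_t^\star]\big)_{0\leq t\leq T},\qquad\mathbf d_T(\bm\mu,\bm\nu)^2:=\frac1T\int_0^T\W(\mu_t,\nu_t)^2\,\dd t.
\end{gather*}
Thus $\Psi_T^{\sL}$ is the flow of laws, and $\Psi_T^{\sE}$ is the flow of averaged experience measures of \cite{K}. A pair $(\alpha,\bm\mu)\in\mathcal A\times\mathfrak M_T$ is an \emph{$(\varepsilon,\delta)$-equilibrium} of the game $\star$ if
\[
 J_T^\star(\alpha,\bm\mu)\leq v_T^\star(\bm\mu)+\varepsilon T\qquad\text{and}\qquad\mathbf d_T\big(\bm\mu,\Psi_T^\star(\alpha)\big)\leq\delta.
\]
Exact equilibria satisfy this with $\varepsilon=\delta=0$.

\begin{theorem}\label{thm:finitegame}
Let $f$ be Borel and satisfy \textnormal{(B)}, let $\mathcal A$ be uniform, and fix $z\in\R^d$ and $\bar\varepsilon$ as in \eqref{eq:exponent}. There is a constant $C$ such that, with $r_T:=CT^{-\bar\varepsilon/2}$, for all $T>0$, $\alpha\in\mathcal A$ and $\bm\mu\in\mathfrak M_T$,
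\begin{equation}\label{eq:finitegame}
 \frac1T\big|J_T^{\sL}(\alpha,\bm\mu)-J_T^{\sE}(\alpha,\bm\mu)\big|\leq r_T,\qquad\mathbf d_T\big(\Psi_T^{\sL}(\alpha),\Psi_T^{\sE}(\alpha)\big)\leq r_T.
\end{equation}
Both values are finite, and $|v_T^{\sL}(\bm\mu)-v_T^{\sE}(\bm\mu)|\leq Tr_T$. Every $(\varepsilon,\delta)$-equilibrium of either game is an $(\varepsilon+2r_T,\delta+r_T)$-equilibrium of the other.
\end{theorem}

\begin{proof}
Take $F_t(x,\eta):=f(x,\mu_t,\alpha(x,\eta))$. By (B) and \eqref{eq:D},
\[
 \E|F_t(U_t^{\sL},\eta_t^{\sL})|\leq|f(0,\mu_t,a_0)|+C_f\big(|z|+2D+\operatorname{diam}\mathds A\big).
\]
Since $D$ is bounded over $\mathcal A$ by Step 1 above, so is $J_T^{\sL}(\cdot,\bm\mu)$. Inequality \eqref{eq:cost} and Proposition \ref{prop:rate} show that $J_T^{\sE}$ is well defined and give the first bound in \eqref{eq:finitegame}. By \eqref{eq:convex}, $\W(\eta_t^{\sL},\E[\eta_t^{\sE}])^2\leq g(t)$, which gives the second.

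If two bounded functions differ by at most $r$, then so do their infima, and an $\varepsilon$-minimizer of one is an $(\varepsilon+2r)$-minimizer of the other. This observation and the triangle inequality for $\mathbf d_T$ prove the remaining assertions.
\end{proof}

\subsection{Values and approximately optimal feedbacks for control}

Let
\[
 J_{\mathrm C,T}^\star(\alpha):=\E\int_0^Tf(U_t^\star,\eta_t^\star,\alpha_t^\star)\,\dd t.
\]

\begin{theorem}\label{thm:finitecontrol}
Assume \textnormal{(B$'$)}, let $\mathcal A$ be uniform, and fix $z\in\R^d$ and $\bar\varepsilon$ as in \eqref{eq:exponent}. There is a constant $C$ such that, for all $T>0$,
\[
 \sup_{\alpha\in\mathcal A}\frac1T\big|J_{\mathrm C,T}^{\sL}(\alpha)-J_{\mathrm C,T}^{\sE}(\alpha)\big|\leq r_T:=CT^{-\bar\varepsilon/2}.
\]
The infima over $\mathcal A$ of the normalized costs $T^{-1}J_{\mathrm C,T}^\star$ are finite and differ by at most $r_T$. For $\varepsilon\geq0$, a feedback that is $\varepsilon$-optimal for either normalized cost is $(\varepsilon+2r_T)$-optimal for the other.
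\end{theorem}

\begin{proof}
Take $F(x,\eta):=f(x,\eta,\alpha(x,\eta))$, for which $L=C_\alpha+\widetilde C_f$ and
\[
 \E|F(U_t^{\sL},\eta_t^{\sL})|\leq|f(0,\delta_0,a_0)|+C_f\operatorname{diam}\mathds A+(C_f+\widetilde C_f)(|z|+2D).
\]
Apply \eqref{eq:cost}, Proposition \ref{prop:rate} and the observation that ends the preceding proof.
\end{proof}

\medskip
\begin{center}
 \textsc{Conclusion}
\end{center}

In the dissipative setting, the correspondence between population and time rests on two inequalities. The restart estimate \eqref{eq:restart} compares one long trajectory with a finite independent population. The estimate \eqref{eq:comparison} controls the effect of feeding the occupation measure back into the coefficients. Their limits give the ergodic theorems, and their rates give the finite-horizon theorems.

\begin{thebibliography}{99}

\bibitem{ABCK} A. Alfonsi, V. Bally, L. Caramellino and A. Kohatsu-Higa, \emph{Ergodic approximation for the invariant distribution: An abstract framework for law-dependent dynamics}, arXiv:2606.28067 (2026).

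\bibitem{BL} E. Boissard and T. Le Gouic, \emph{On the mean speed of convergence of empirical and occupation measures in Wasserstein distance}, Ann. Inst. Henri Poincar\'e Probab. Stat. \textbf{50} (2014), 539--563.

\bibitem{CP1} J.-F. Chassagneux and G. Pag\`es, \emph{Computing the invariant distribution of McKean--Vlasov SDEs by ergodic simulation}, arXiv:2406.13370 (2024).

\bibitem{CP2} J.-F. Chassagneux and G. Pag\`es, \emph{A note on the $\mathcal W_2$-convergence rate of the empirical measure of an ergodic $\mathbb R^d$-valued diffusion}, arXiv:2502.07704 (2025).

\bibitem{DF} P. Diaconis and D. Freedman, \emph{Iterated random functions}, SIAM Rev. \textbf{41} (1999), 45--76.

\bibitem{DJL} K. Du, Y. Jiang and J. Li, \emph{Empirical approximation to invariant measures for McKean--Vlasov processes: mean-field interaction vs self-interaction}, Bernoulli \textbf{29} (2023), 2492--2518; arXiv:2112.14112.

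\bibitem{Dudley} R. M. Dudley, \emph{The speed of mean Glivenko--Cantelli convergence}, Ann. Math. Statist. \textbf{40} (1969), 40--50.

\bibitem{FG} N. Fournier and A. Guillin, \emph{On the rate of convergence in Wasserstein distance of the empirical measure}, Probab. Theory Related Fields \textbf{162} (2015), 707--738.

\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{HK} J. Horowitz and R. L. Karandikar, \emph{Mean rates of convergence of empirical measures in the Wasserstein metric}, J. Comput. Appl. Math. \textbf{55} (1994), 261--273.

\bibitem{K} H. Kouhkouh, \emph{From distributional to temporal interactions in McKean--Vlasov games and control}, arXiv:2611.29767 (2026).

\bibitem{PP} G. Pag\`es and F. Panloup, \emph{Convergence rate of the occupation measure of classes of ergodic processes toward their invariant distribution in mean Wasserstein distance}, arXiv:2605.05986 (2026).

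\bibitem{SWWZ} R. L. Schilling, J. Wang, B. Wu and J.-X. Zhu, \emph{Convergence rates for the $p$-Wasserstein distance of the empirical measures of an ergodic Markov process}, arXiv:2512.22935 (2025).

\bibitem{Villani} C. Villani, \emph{Optimal Transport: Old and New}, Grundlehren Math. Wiss. 338, Springer, 2009.

\bibitem{Wang} F.-Y. Wang, \emph{Distribution dependent SDEs for Landau type equations}, Stochastic Process. Appl. \textbf{128} (2018), 595--621.

\bibitem{WS} W. B. Wu and X. Shao, \emph{Limit theorems for iterated random functions}, J. Appl. Probab. \textbf{41} (2004), 425--436.

\end{thebibliography}

\end{document}
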